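# Estimating the Partially Linear Zero-Inflated Poisson Model under Additive Outliers: a Sharp Threshold for Root-n Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators for count regression limit the bias caused by a fixed proportion of outliers, but in general they do not remove it. This article shows when it can be removed in the partially linear zero-inflated Poisson (PLZIP) model. At each covariate value, with probability at most $\varepsilon<1/2$, a positive integer is added to the response. Its law is unknown and may depend arbitrarily on the covariates, but given them it is independent of the clean count. Let $a$ be the logit of the structural-zero probability and $\lambda$ the Poisson mean. The answer depends on the region
$$a<0,\qquad \lambda>\frac{a^2+\pi^2}{2|a|},$$
where the generating function has a zero inside the unit disc. Suppose that the covariates and parameters are bounded and that the nonparametric component has Hölder smoothness above $1/2$. If the covariates falling in this region satisfy a rank condition, a three-step estimator of the linear parameters is root-$n$ consistent and asymptotically normal, uniformly over the outlier laws. Replacing a further fraction $\delta$ of the records arbitrarily adds only $O(\delta)$ to its error. At interior parameter values where zeros on the unit circle have probability zero, we prove that the rank condition is also necessary, and we find the exact local asymptotic minimax risk.

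## 1. Introduction

Counts with many zeros are commonly described by the zero-inflated Poisson (ZIP) regression model of Lambert [16], which mixes a point mass at zero with a Poisson law. Its partially linear version, due to Lam, Xue and Cheung [15], lets one covariate act through an unknown function. Write $v=(\mathbf x,\mathbf z,t)\in\mathbb R^p\times\mathbb R^q\times[0,1]$ and $\sigma(a)=1/(1+e^{-a})$. A count $y^*$ follows the PLZIP model if, given $v$,
$$
y^*\sim\begin{cases}0&\text{with probability }\sigma(a),\\ \mathcal P(\lambda)&\text{with probability }1-\sigma(a),\end{cases}
\qquad a=\mathbf z^\top\gamma,\quad \log\lambda=\mathbf x^\top\beta+m(t).
$$
Throughout, $\pi=3.14\ldots$ and $\mathrm i$ is the imaginary unit.

Likelihood estimators of this model are sensitive to outliers. Hall and Shen [11] proposed a robust alternative for parametric ZIP regression, and Boente and coauthors [3, 4] developed robust estimators for generalized partially linear models. Llop, Bergesio and Yao [18] combined these ideas into an EM-like three-step estimator for the PLZIP model. Their consistency results concern uncontaminated samples. They assess resistance by simulation, and their first contamination scheme adds $70$ to a tenth of the responses.

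That scheme raises the question of whether the true parameters can be recovered from such data at all. We study it in the model
$$
y=y^*+o,\qquad o\mid v\sim Q_v\text{ on }\mathbb N_0,\qquad Q_v(0)\ge1-\varepsilon,\qquad o\text{ independent of }y^*\text{ given }v. \tag{1}
$$
The outliers need not be large or have moments, and $v\mapsto Q_v$ need only be measurable. The level $\varepsilon$ stays fixed as the sample grows.

Under unrestricted contamination [13], an error of order $\varepsilon$ is unavoidable [8]. Additive contamination can be milder. A Gaussian location remains estimable, although only at logarithmic rates [6, 14]. For general location families, Diakonikolas, Iakovidis, Kane and Liu [9] describe the sample complexity through the characteristic function. Generalized linear models with additive corruption are treated in [10], where the corruption is independent of the covariates. None of these results covers (1), and ordinary Poisson regression is not even identified under (1).

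The goal of this article is to show that zero inflation changes the answer, and to find exactly when it does. The generating function of a ZIP law has complex zeros, and adding an independent count cannot remove a zero that lies in the unit disc. Each such zero gives a bounded estimating function that is exactly unbiased under (1). From this we obtain an identification threshold (Theorem 2.1), a root-$n$ estimator (Theorem 4.1), and the converse together with the optimal variance (Theorem 4.2). To our knowledge, no estimator of a ZIP regression was previously known to be consistent under (1).

Several ingredients have precedents. Zeros of a transform are used to separate the factors of a convolution in blind deconvolution [17]. Our first step compares candidates in pairs, as in $\rho$-estimation [2], and it evaluates an empirical transform at a point that separates them, as in [9]. The second step combines differencing of neighbours [20] with leave-one-out instruments [1]. The variance bound has the form of Chamberlain's bound for conditional moment restrictions [7], and the elimination of $Q_v$ is an instance of functional differencing [5].

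Section 2 derives the threshold and the estimating functions. Section 3 defines the estimator, and Section 4 states its asymptotic properties and the lower bound. Section 5 gives examples and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Robust estimating functions for the PLZIP model

First fix the covariates. Let $\eta=(a,u)^\top$ with $\lambda=e^u$, and let $f_\eta$ be the ZIP probability function. Its generating function is
$$F_\eta(\xi)=\sigma(a)\big(1+e^{\lambda(\xi-1)-a}\big).$$
The zeros of $F_\eta$ are simple and are given by
$$\zeta_j(\eta)=1+\frac{a+(2j+1)\pi\mathrm i}{\lambda},\qquad j\in\mathbb Z .$$
We call $\zeta=\zeta_0$ the principal zero. It has the smallest modulus and the smallest positive imaginary part, and it determines $\eta$ through
$$\lambda=\pi/\operatorname{Im}\zeta,\qquad a=\lambda(\operatorname{Re}\zeta-1). \tag{2}$$
Define
$$\mathcal R=\{\eta:|\zeta(\eta)|<1\}=\Big\{\eta: a<0,\ \lambda>\frac{a^2+\pi^2}{2|a|}\Big\}.$$

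Let $\mathcal Q_\varepsilon$ be the set of laws $Q$ on $\mathbb N_0$ with $Q(0)\ge1-\varepsilon$, and put $\kappa=1-2\varepsilon$. If $G$ is the generating function of $Q\in\mathcal Q_\varepsilon$ and $y\sim f_\eta*Q$, then
$$E\,\xi^y=F_\eta(\xi)G(\xi),\qquad |G(\xi)|\le1,\qquad \operatorname{Re}G(\xi)\ge\kappa\qquad(|\xi|\le1). \tag{3}$$
The lower bounds use the heavy-tailed law $Q^\sharp\in\mathcal Q_{\varepsilon/2}$ given by
$$Q^\sharp(0)=1-\frac\varepsilon2,\qquad Q^\sharp(k)=\frac{\varepsilon}{2k(k+1)}\quad(k\ge1).$$
It satisfies $\frac\varepsilon2(k+1)^{-2}\le Q^\sharp(k)\le(k+1)^{-2}$ for all $k\ge0$.

**Theorem 2.1.** *Let $0<\varepsilon<1$.*

*(a) If $\varepsilon<1/2$, $\eta\in\mathcal R$, and $f_\eta*Q=f_{\eta'}*Q'$ with $Q,Q'\in\mathcal Q_\varepsilon$, then $\eta'=\eta$.*

*(b) For each compact set $\mathcal K_0\subset\{\eta:|\zeta(\eta)|>1\}$ there is $c>0$, independent of $\varepsilon$, with the following property. If $\eta\in\mathcal K_0$ and $|\eta'-\eta|\le c\varepsilon$, then $f_\eta*Q^\sharp=f_{\eta'}*Q'$ for some $Q'\in\mathcal Q_\varepsilon$.*

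*(c) The conclusion of (a) fails for every $\varepsilon>1/2$.*

**Proof.** (a) By (3), $F_\eta$ and $F_{\eta'}$ have the same zeros in the open disc, and there is at least one. The one with smallest positive imaginary part is both $\zeta(\eta)$ and $\zeta(\eta')$. Now use (2).

(b) There is $\rho>1$ such that $F_{\eta'}$ is bounded away from zero on $|\xi|\le\rho$ for all $\eta'$ near $\mathcal K_0$. By Cauchy's estimates,
$$F_\eta(\xi)/F_{\eta'}(\xi)=1+\sum_{j\ge0}c_j\xi^j,\qquad |c_j|\le C|\eta-\eta'|\rho^{-j}.$$
The $c_j$ are real and sum to zero. Put $Q'(k)=Q^\sharp(k)+\sum_{j\le k}c_jQ^\sharp(k-j)$. Then $Q'$ sums to one and $f_{\eta'}*Q'=f_\eta*Q^\sharp$. Since $k+1\le(j+1)(k-j+1)$,
$$|Q'(k)-Q^\sharp(k)|\le C|\eta-\eta'|(k+1)^{-2}\sum_j(j+1)^2\rho^{-j}.$$
For small $c$ this is at most $\frac\varepsilon2(k+1)^{-2}$. Hence $Q'\ge0$ and $Q'(0)\ge1-\varepsilon$.

(c) Choose distinct $\eta,\eta'\in\mathcal R$ with $\sigma(a),\sigma(a')\in(1-\varepsilon,1/2)$, and take $Q=f_{\eta'}$ and $Q'=f_\eta$. $\blacksquare$

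The law $Q'$ in (b) depends continuously on $(\eta,\eta')$, so the construction can be made at all covariate values at once. Thus, if the index of a PLZIP model stays in $\mathcal K_0$, regression parameters at distance of order $\varepsilon$ cannot be distinguished at any sample size. The same proof applies to the Poisson family, whose generating function never vanishes.

By (3), $E\,\zeta_j(\eta)^y=0$ for every $Q$ whenever $|\zeta_j(\eta)|\le1$. The next lemma shows that there are no other estimating functions of at most linear growth with this property.

**Lemma 2.1.** *Let $|\psi(y)|\le C(1+y)$. Then $\sum_y\psi(y+o)f_\eta(y)=0$ for all $o\in\mathbb N_0$ if and only if $\psi$ is a linear combination of the sequences $\zeta_j(\eta)^y$ with $|\zeta_j(\eta)|\le1$.*

**Proof.** Sufficiency is clear. For necessity, let $(\Lambda\psi)(y)=\psi(y+1)$. A power series with radius of convergence above one can be evaluated at $\Lambda$ on sequences of at most linear growth. By absolute convergence, products of series correspond to compositions. The hypothesis says that $F_\eta(\Lambda)\psi=0$.

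Write $F_\eta=\Pi\Phi$, where $\Pi$ is the monic polynomial whose roots are the zeros in the closed disc. Then $1/\Phi$ is analytic on a larger disc, and applying $(1/\Phi)(\Lambda)$ gives $\Pi(\Lambda)\psi=0$. This is a linear recurrence with simple nonzero characteristic roots, so $\psi$ has the stated form. $\blacksquare$

To switch a zero off smoothly as it leaves the disc, set
$$\varphi_y(\xi)=(1-|\xi|^2)_+^2\,\xi^y,\qquad \omega(\eta)=(1-|\zeta(\eta)|^2)_+^2 .$$
Our estimating function takes values in $\mathbb R^2$ and is
$$\Psi(y;\eta)=\operatorname{Re}\big\{\overline{\mathbf d}\,\varphi_y(\zeta(\eta))\big\},\qquad \mathbf d=(1,\,-a-\pi\mathrm i)^\top. \tag{4}$$
The vector $\mathbf d$ is chosen because $\partial_\eta F_\eta(\xi)=\sigma(a)\mathbf d$ at $\xi=\zeta(\eta)$.

## 3. The three-step algorithm

Write $\theta=(\beta^\top,\gamma^\top)^\top$ and $\mathbf e=(0,1)^\top$. Let $X=X(v)$ be the $2\times(p+q)$ matrix with $X\theta=(\mathbf z^\top\gamma,\mathbf x^\top\beta)^\top$. The true index is
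$$\eta_0(v)=X\theta_0+m_0(t)\mathbf e .$$
The algorithm uses the level $\varepsilon<1/2$, a smoothness $s>1/2$ and a bound $L$ on the covariates and parameters, as specified in Section 4.

Solving an equation based on (4) is not enough, since every index outside $\mathcal R$ solves it trivially. We therefore begin with pairwise comparisons. For $\eta,\eta'\in\mathbb R^2$ and $\zeta'=\zeta(\eta')$, let
$$U(y;\eta,\eta')=1_{\mathcal R}(\eta')\Big[\operatorname{Re}\big\{\overline{F_\eta(\zeta')}\,\zeta'^{\,y}\big\}-\frac\kappa2|F_\eta(\zeta')|^2\Big],$$
$$T(y;\eta,\eta')=U(y;\eta,\eta')-U(y;\eta',\eta).$$
Positive values of $T$ favour $\eta$ over $\eta'$.

Divide $[0,1]$ into $J_1=\lceil(n/\log n)^{1/(2s+1)}\rceil$ equal *windows*. The *candidates* on a window $\mathcal T$ are the functions $\eta(v)=X\theta+P(t)\mathbf e$. Here $\theta$ ranges over a $1/n$-net of $\{|\theta|\le L\}$, and $P$ ranges over a $1/n$-net, in supremum norm, of the polynomials of degree less than $s$ bounded by $2L$ on $\mathcal T$. We choose nets of size polynomial in $n$, and put
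$$T_{\mathcal T}(\eta,\eta')=\sum_{i:\,t_i\in\mathcal T}T\big(y_i;\eta(v_i),\eta'(v_i)\big).$$
Separately, divide $[0,1]$ into $J_2=\lceil n/\log n\rceil$ equal *cells*, and let $N_B$ be the number of records in cell $B$.

**Definition 3.1.** The estimator $(\widehat\theta,\widehat m)$ is computed as follows.

*Step 1.* On each window, let $\tilde\eta$ be a candidate $\eta$ that minimizes $\max_{\eta'}T_{\mathcal T}(\eta',\eta)$.

*Step 2.* Compute
$$\Psi_i=\Psi(y_i;\tilde\eta(v_i)),\qquad H_i=-\partial_\eta\Psi(y_i;\tilde\eta(v_i)),\qquad Y_i=\Psi_i+H_i\tilde\eta(v_i).$$
For distinct records $i,j$ in a cell $B$, let
$$W_{ij}=(\mathbf e^\top H_j\mathbf e)X_i^\top-X_j^\top H_j\mathbf e\mathbf e^\top,\qquad W_i=\frac1{N_B-1}\sum_{j\ne i,\ t_j\in B}W_{ij},$$
with $W_i=0$ if $N_B=1$. Put
$$\widehat\Gamma=\frac1n\sum_iW_iH_iX_i,\qquad \widehat\theta=\widehat\Gamma^{-1}\frac1n\sum_iW_iY_i .$$
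If $\widehat\Gamma$ is singular or $|\widehat\theta|>2L$, set $\widehat\theta=0$.

*Step 3.* Repeat Step 1 using only the candidates whose linear parameter is the net point nearest to $\widehat\theta$. Denote the result by $\widehat\eta$, and its piecewise polynomial part by $\widehat m$.

The variance estimator is $\widehat V=\widehat\Gamma^{-1}\widehat\Sigma\,\widehat\Gamma^{-\top}$, where $\widehat\Sigma=n^{-1}\sum_iW_i\Psi_i\Psi_i^\top W_i^\top$.

**Remark 3.1.** The vector $W_{ij}H_i\mathbf e$ changes sign when $i$ and $j$ are exchanged. Hence, in every cell,
$$\sum_{i:\,t_i\in B}W_iH_i\mathbf e=0. \tag{5}$$
This identity removes $m_0$ from Step 2. The usual orthogonalization would require estimating conditional means of $H_i$, which depend on $Q_v$ and may have no smoothness.

**Remark 3.2.** The order of the steps follows [4, 18]. No starting value, iteration or sample splitting is needed. For fixed $p,q,s$ the number of arithmetic operations is polynomial in $n$, although the grid search is not meant as a practical implementation.

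## 4. Asymptotic properties

We use the following conditions.

- **C1.** The records $(v_i,y_i)$, $1\le i\le n$, are i.i.d. from (1), with $0<\varepsilon<1/2$.
- **C2.** $|\mathbf x|\le L$, $|\mathbf z|\le L$ and $|\theta_0|\le L$. The law of $v$ is otherwise arbitrary.
- **C3.** $\|m_0\|_s\le L$ with $s>1/2$, where, for $l=\lceil s\rceil-1$,
$$\|m\|_s=\sum_{j\le l}\|m^{(j)}\|_\infty+\sup_{t\ne t'}\frac{|m^{(l)}(t)-m^{(l)}(t')|}{|t-t'|^{s-l}} .$$

We also allow gross errors. After seeing the sample, an adversary may replace at most $\delta n$ records, covariates included. A record outside the sample space is mapped to a fixed point of that space. The estimator does not use $\delta$.

Define a symmetric matrix $\Omega$ by
$$h^\top\Omega h=\inf_g E\big[\omega(\eta_0(v))\,|Xh-g(t)\mathbf e|^2\big],$$
where $g$ ranges over measurable functions. The infimum is attained by a weighted conditional mean. So $\Omega$ is positive definite if and only if the following *rank condition* holds:

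> There is no $h\ne0$ for which $Xh=g(t)\mathbf e$ almost surely on $\{\eta_0(v)\in\mathcal R\}$, for some function $g$.

This is the usual identifiability condition for a partially linear model, restricted to the covariates above the threshold.

### 4.1. Rate of convergence and asymptotic normality

Put $r_n=(\log n/n)^{s/(2s+1)}$, so that $r_n^2=o(n^{-1/2})$. Let $E_v$ denote integration over a new covariate, with the sample held fixed.

**Theorem 4.1.** *Assume C1–C3, and suppose that the smallest eigenvalue of $\Omega$ is at least a fixed $c_0>0$. The following hold uniformly over all such models, including their outlier laws, and over all replacements of at most $\delta n$ records.*

*(a) $|\widehat\theta-\theta_0|=O_P(n^{-1/2}+\delta)$.*

*(b) If $\delta=o(n^{-1/2})$, then $\sqrt n\,\widehat V^{-1/2}(\widehat\theta-\theta_0)$ converges in law to $N(0,\mathrm{Id})$.*

*(c) $E_v\big[\omega(\eta_0(v))\,(\widehat m(t)-m_0(t))^2\big]=O_P(r_n^2+\delta)$.*

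**Remark 4.1.** The level $\varepsilon$ affects only the constants. The term $\delta$ in (a) cannot be reduced, by the standard argument of [8]. Indeed, moving $\theta_0$ by a small multiple of $\delta$ changes the law of a record by at most $\delta/4$ in total variation. The two samples can then be coupled to differ in at most $\delta n$ records with probability at least $3/4$. For $\delta=0$, part (c) gives the usual nonparametric rate, up to a logarithm, in a norm weighted towards the covariates above the threshold.

### 4.2. Necessity of the rank condition and the optimal variance

Let $S(v,y)=\partial_\eta\log(f_\eta*Q_v)(y)$, evaluated at $\eta_0(v)$. Let $\mathcal Z(v)$ be the real span of the sequences $\operatorname{Re}\zeta_j^y$ and $\operatorname{Im}\zeta_j^y$, where $\zeta_j=\zeta_j(\eta_0(v))$ runs over the zeros in the open disc. This space is finite-dimensional, and it equals $\{0\}$ when $\eta_0(v)\notin\mathcal R$.

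Let $S^*$ be the coordinatewise $L^2$ projection of $S$ on $\mathcal Z(v)$, under the law of $y$ given $v$. Define $\mathbf I(v)=E[S^*S^{*\top}\mid v]$, and define the symmetric matrix $\mathcal I$ by
$$h^\top\mathcal Ih=\inf_gE\big[(Xh-g(t)\mathbf e)^\top\mathbf I(v)(Xh-g(t)\mathbf e)\big]. \tag{6}$$

Fix a model. Let $\mathcal U_r$ consist of the models satisfying C1–C3 that have the same covariate law and
$$|\theta'-\theta_0|+\|m'-m_0\|_\infty+\sup_v\mathrm{TV}(Q'_v,Q_v)\le r .$$
For a nonzero $\mathbf w\in\mathbb R^{p+q}$ and a continuous nondecreasing loss $\ell:[0,\infty]\to[0,1]$, put
$$\mathrm{Risk}_n(r)=\inf_{\tau_n}\sup_{\mathcal U_r}E\,\ell\big(\sqrt n\,|\tau_n-\mathbf w^\top\theta'|\big),\qquad V(\mathbf w)=\Big(\inf_{\mathbf w^\top h=1}h^\top\mathcal Ih\Big)^{-1}\in(0,\infty].$$
The first infimum is over all estimators, and there are no gross errors. Below, $N$ is a standard normal variable.

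**Theorem 4.2.** *Assume C1–C3 with $|\theta_0|<L$ and $\|m_0\|_s<L$. Suppose that, almost surely, no $\zeta_j(\eta_0(v))$ lies on the unit circle. Then $\mathcal I$ and $\Omega$ have the same kernel, and the following hold.*

*(a) For every $r>0$,*
$$\liminf_{n\to\infty}\mathrm{Risk}_n(r)\ge E\,\ell\big(V(\mathbf w)^{1/2}|N|\big).$$

*(b) If the rank condition holds, then $V(\mathbf w)=\mathbf w^\top\mathcal I^{-1}\mathbf w$ and*
$$\lim_{r\downarrow0}\limsup_{n\to\infty}\mathrm{Risk}_n(r)=E\,\ell\big(V(\mathbf w)^{1/2}|N|\big).$$

**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, $\theta$ can be estimated at rate $n^{-1/2}$, uniformly over some $\mathcal U_r$, if and only if the rank condition holds.*

**Proof.** The matrix $\Omega$ changes by $O(r)$ over $\mathcal U_r$, since $\omega$ is Lipschitz on bounded sets and the minimizing $g$ is bounded. So sufficiency follows from Theorem 4.1. If the rank condition fails, take $\mathbf w\neq0$ in the kernel of $\Omega$. Then $V(\mathbf w)=\infty$, and Theorem 4.2(a) rules out the rate $n^{-1/2}$. $\blacksquare$

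**Remark 4.2.** The bound in (b) is approached by the algorithm of Section 3, with estimating functions tuned to the centre of $\mathcal U_r$. The fixed choice (4) has the optimal rate everywhere under the rank condition. We do not claim that it has the optimal variance.

## 5. Examples

The table gives the Poisson mean above which a ZIP law lies in $\mathcal R$. The smallest possible threshold is $\pi$, reached at $a=-\pi$.

| Structural-zero probability | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 | $\ge0.5$ |
|---|---|---|---|---|---|---|---|
| Threshold for $\lambda$ | 3.37 | 3.15 | 3.34 | 4.25 | 6.25 | 12.37 | $\infty$ |

Since $\mathcal R$ is open, the rank condition holds as soon as $v$ has a positive density near one point whose index is in $\mathcal R$. The same is true if $\mathbf z$ also contains an intercept. On the other hand, it fails if structural zeros are the majority at every covariate value.

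The additive scheme of [18] corresponds to the law $Q_v$ with mass $0.9$ at $0$ and $0.1$ at $70$. Under the conditions of Theorem 4.1, it causes no asymptotic bias. The same holds for a much less visible scheme, such as adding $1$ with a probability below $0.4$ that oscillates rapidly in $v$. The false zeros and leverage points of [18] are not additive, and they count towards $\delta$.

The last example shows that, on clean data with large counts, protection against additive outliers costs almost no information.

**Proposition 5.1.** *Suppose that there are no outliers. Fix $a<0$ and let $\lambda\to\infty$. If $\mathbf I_{\rm ZIP}$ is the Fisher information of $f_\eta$, then both eigenvalues of $\mathbf I_{\rm ZIP}^{-1}\mathbf I$ tend to one.*

**Proof.** Let $w$ indicate a structural zero, and put $N_\lambda=(y-\lambda)/\sqrt\lambda$. For large $\lambda$, the number $\log\zeta=(a+\pi\mathrm i)/\lambda+O(\lambda^{-2})$ has negative real part. A Taylor expansion around $y=\lambda$ therefore gives
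$$\zeta^y=-e^a\big\{1+(a+\pi\mathrm i)N_\lambda/\sqrt\lambda\big\}+O\big((1+N_\lambda^2)/\lambda\big).$$
Use this on $\{w=0\}$, and use $\zeta^y=1$ on $\{w=1\}$. With errors tending to zero in $L^2$,
$$(1-\sigma(a))\operatorname{Re}\zeta^y=w-\sigma(a)+o(1),\qquad -\frac{\sqrt\lambda}{\pi e^a}\operatorname{Im}\zeta^y=(1-w)N_\lambda+o(1).$$
The leading terms form the score of the complete data $(w,y)$, with its second coordinate divided by $\sqrt\lambda$. Their covariance is nonsingular and does not depend on $\lambda$. The vector $S^*$ is also the projection of the complete-data score on $\mathcal Z$, so the rescaled $\mathbf I$ converges to that covariance. Finally, $\mathbf I_{\rm ZIP}$ lies between $\mathbf I$ and the complete-data information. $\blacksquare$

## 6. Conclusions

Zero inflation can make a count model more resistant to outliers. Under additive outliers, Poisson regression has an unavoidable error of order $\varepsilon$. Under C1–C3, the linear parameters of the PLZIP model remain root-$n$ estimable whenever the covariates above the threshold $\lambda=(a^2+\pi^2)/(2|a|)$, $a<0$, identify them. Apart from the boundary cases excluded in Theorem 4.2, this condition is necessary, and the zeros in the unit disc determine the optimal variance.

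The exact cancellation uses the facts that the outliers are nonnegative and independent of the clean count given the covariates. For other departures from the model, our guarantee is the $O(\delta)$ bound.

## Appendix

All true and candidate indices lie in the square $\mathcal K=[-L^2-2L,L^2+2L]^2$. The constants $c,C>0$ depend only on $L,s,p,q,\varepsilon$ and on the bounds for the estimating function in use. Let $\varrho(\eta)$ be the distance from $\eta$ to $\mathcal K\setminus\mathcal R$, and define
$$\Delta(\eta,\eta_0)=\begin{cases}|\eta-\eta_0|,&\eta\in\mathcal R,\\ \varrho(\eta_0),&\eta\notin\mathcal R.\end{cases}$$
We repeatedly use the fact that a bounded variable $A$ satisfies
$$Ee^A\le\exp(EA+C\,EA^2), \tag{A.1}$$
where $C$ depends only on the bound.

### A.1. Steps 1 and 3

Put
$$d_1=1_{\mathcal R}(\eta')|F_\eta(\zeta(\eta'))|,\qquad d_2=1_{\mathcal R}(\eta)|F_{\eta'}(\zeta(\eta))|,\qquad D(\eta,\eta')=d_1^2+d_2^2 .$$

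**Lemma A.1.** *If $\eta,\eta'\in\mathcal K$ and at least one of them is in $\mathcal R$, then $D(\eta,\eta')\ge c|\eta-\eta'|^2$.*

**Proof.** On bounded subsets of $\mathbb C$, $|1+e^w|$ is at least a constant times the distance from $w$ to $\pi\mathrm i(2\mathbb Z+1)$. Hence, for $|\xi|\le1$ and $\eta\in\mathcal K$,
$$|F_\eta(\xi)|\ge c\min_j|\xi-\zeta_j(\eta)|. \tag{A.2}$$
By symmetry, assume $\eta\in\mathcal R$. Write $\zeta=\zeta(\eta)$ and $\zeta'_j=\zeta_j(\eta')$. Choose $j$ to minimize $d=|\zeta-\zeta'_j|$. We may take $j\ge0$, and (A.2) gives $D\ge cd^2$. If $j=0$, then $d\ge c|\eta-\eta'|$ by (2), and we are done.

If $j\ge1$, then both $|\zeta'_j|-|\zeta'_0|$ and $\operatorname{Im}\zeta'_j-\operatorname{Im}\zeta'_0$ are at least some constant $2c_1>0$. When $d\ge c_1$, we have $D\ge c$. When $d<c_1$, we have
$$|\zeta'_0|<|\zeta|<1,\qquad 0<\operatorname{Im}\zeta'_0\le\operatorname{Im}\zeta-c_1 .$$
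Thus $\eta'\in\mathcal R$, and $\zeta'_0$ is at distance at least $c_1$ from every zero of $F_\eta$. By (A.2), again $D\ge c$. This suffices because $\mathcal K$ is bounded. $\blacksquare$

**Lemma A.2.** *Under C1–C3, with probability at least $1-1/n$, the following hold for every replacement of at most $\delta n$ records:*
$$E_v\Delta(\tilde\eta,\eta_0)^2\le C(r_n^2+\delta),\qquad E_v\Delta(\widehat\eta,\eta_0)^2\le C\big(r_n^2+\delta+|\widehat\theta-\theta_0|^2\big).$$

**Proof.** Fix $v$ and put $\rho=|\eta-\eta_0|$. On the closed disc, $|F_{\eta_0}-F_\eta|\le C\rho$. Together with (3) and $F_\eta(\zeta(\eta))=0$, this gives
$$E[U(y;\eta,\eta')\mid v]\ge\tfrac\kappa2d_1^2-C\rho d_1,\qquad E[U(y;\eta',\eta)\mid v]\le-\tfrac\kappa2d_2^2+C\rho d_2 .$$
Therefore $E[T\mid v]\ge\kappa D/4-C\rho^2$. Also $T^2\le CD$, and $D\le2$.

Apply (A.1) to $-\nu T1\{t\in\mathcal T\}$, with a constant $\nu>0$ small enough that the second-moment term is absorbed by the term in $D$. Then use Markov's inequality and a union bound over the polynomially many windows and pairs of candidates. With probability at least $1-1/n$, for all of them,
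$$T_{\mathcal T}(\eta,\eta')\ge cnE_v[1_{\mathcal T}D(\eta,\eta')]-A_{\mathcal T}(\eta), \tag{A.3}$$
where
$$A_{\mathcal T}(\eta)=C\big(nE_v[1_{\mathcal T}|\eta-\eta_0|^2]+\log n+n_{\mathcal T}\big).$$
Here $n_{\mathcal T}$ counts the replaced records whose old or new value of $t$ lies in $\mathcal T$. It accounts for the replacements because $T$ is bounded, and $\sum_{\mathcal T}n_{\mathcal T}\le2\delta n$.

Let $\eta^\circ$ be any candidate. By antisymmetry and (A.3), $\max_{\eta'}T_{\mathcal T}(\eta',\eta^\circ)\le A_{\mathcal T}(\eta^\circ)$. The definition of $\tilde\eta$ then gives $T_{\mathcal T}(\eta^\circ,\tilde\eta)\le A_{\mathcal T}(\eta^\circ)$. Using (A.3) again,
$$cnE_v[1_{\mathcal T}D(\eta^\circ,\tilde\eta)]\le2A_{\mathcal T}(\eta^\circ).$$
Since $\varrho$ is 1-Lipschitz and vanishes outside $\mathcal R$,
$$\Delta(\tilde\eta,\eta_0)\le|\tilde\eta-\eta^\circ|\,1\{\tilde\eta\in\mathcal R\text{ or }\eta^\circ\in\mathcal R\}+|\eta^\circ-\eta_0| .$$
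Lemma A.1 now yields $E_v[1_{\mathcal T}\Delta(\tilde\eta,\eta_0)^2]\le CA_{\mathcal T}(\eta^\circ)/n$.

By Taylor's theorem we can choose $\eta^\circ$ within $Cr_n$ of $\eta_0$ on $\mathcal T$. Summing over the windows, and using $J_1\log n\le Cnr_n^2$, proves the first bound.

Given (A.3), this argument is deterministic, so it applies to any subset of the candidates, even one chosen from the data. The subset used in Step 3 has a member within $C(r_n+|\widehat\theta-\theta_0|)$ of $\eta_0$. This proves the second bound. $\blacksquare$

### A.2. Step 2

Call a measurable function $\Psi(v,y;\eta)\in\mathbb R^2$ *admissible* if:

1. $\Psi$ and $\partial_\eta\Psi$ are bounded and Lipschitz in $\eta\in\mathcal K$, uniformly in $(v,y)$;
2. both vanish for $\eta\notin\mathcal R$;
3. $\sum_y\Psi(v,y+o;\eta)f_\eta(y)=0$ for all $v$, $\eta$ and $o\in\mathbb N_0$.

For $0\le\rho\le1$ we have $\binom yk\rho^{y-k}(1-\rho)^k\le1$. Taking $k=1,2$ shows that the derivatives of $\varphi_y$ up to order two are bounded in the disc, uniformly in $y$. Moreover, $\varphi_y$ and its gradient vanish on the circle. So (4) is admissible. So is every finite sum $\sum_j\operatorname{Re}\{\mathbf c_j(v)\varphi_y(\zeta_j(\eta))\}$ with bounded measurable $\mathbf c_j(v)\in\mathbb C^2$.

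Fix an admissible $\Psi$. A superscript $0$ marks a quantity computed from the original records, with $\eta_0$ in place of $\tilde\eta$. Differentiating property 3 gives
$$M(v):=E[H^0\mid v]=E[\Psi^0S^\top\mid v]. \tag{A.4}$$
For $t$ in a cell $B$ of positive probability, let
$$\alpha_B=E[\mathbf e^\top M\mathbf e\mid B],\qquad b_B=E[X^\top M\mathbf e\mid B],\qquad \overline W(v)=\alpha_BX^\top-b_B\mathbf e^\top .$$
Put $\Gamma_n=E[\overline WMX]$ and $\Sigma_n=E[\overline W\Psi^0\Psi^{0\top}\overline W^\top]$. Finally, let
$$\widehat Z=\frac1n\sum_iW_i(Y_i-H_iX_i\theta_0).$$
Before the truncation in Step 2, $\widehat\Gamma(\widehat\theta-\theta_0)=\widehat Z$.

**Lemma A.3.** *Run Step 2 with an admissible $\Psi$. Uniformly under C1–C3 and over the replacements,*
$$\Big|\widehat Z-\frac1n\sum_i\overline W(v_i)\Psi_i^0\Big|\le C\delta+o_P(n^{-1/2}),\qquad |\widehat\Gamma-\Gamma_n|+|\widehat\Sigma-\Sigma_n|\le C\sqrt\delta+o_P(1),$$
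*where the sum is over the original records.*

**Proof.** *Removing the gross errors.* Hold the function $\tilde\eta$ fixed. Inserting or deleting one record adds or removes one bounded summand. It also changes each other $W_i$ in its cell by at most $C/N_B$. Hence restoring the original records changes $\widehat Z$, $\widehat\Gamma$ and $\widehat\Sigma$ by at most $C\delta$. From now on we use the original records.

*Linearization.* Put $\Delta_i=\Delta(\tilde\eta(v_i),\eta_0(v_i))$. Then
$$|\Psi_i-\Psi_i^0|+|H_i-H_i^0|\le C\Delta_i,\qquad |Y_i-H_i\eta_0(v_i)-\Psi_i^0|\le C\Delta_i^2 . \tag{A.5}$$
If $\tilde\eta(v_i)\in\mathcal R$, this is Taylor's theorem. Otherwise $\Psi_i$, $H_i$ and $Y_i$ vanish, and we expand around the point of $\mathcal K\setminus\mathcal R$ nearest to $\eta_0(v_i)$. It follows that
$$Y_i-H_iX_i\theta_0=\Psi_i^0+H_i\mathbf e\,m_0(t_i)+O(\Delta_i^2).$$
By (5), we may subtract a constant from $m_0$ in each cell. The oscillation of $m_0$ on a cell is at most $CJ_2^{-\min(s,1)}\le Cr_n^2$, where the last inequality uses $s>1/2$. Thus
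$$\widehat Z=\frac1n\sum_iW_i\Psi_i^0+O\Big(r_n^2+\frac1n\sum_i\Delta_i^2\Big). \tag{A.6}$$

*Uniformity in the first step.* Treat $\tilde\eta$ for the moment as a fixed function. Each coordinate of $\sum_i(W_i-W_i^0)\Psi_i^0$ has the form $\sum_BN_BU_B$. Here $U_B$ averages the corresponding coordinate of $(W_{ij}-W_{ij}^0)\Psi_i^0$ over the ordered pairs of distinct records in $B$, and $U_B=0$ if $N_B<2$.

Condition on the cells to which the records belong. The kernel is bounded by $C\Delta_j$. It has mean zero, because $W_{ij}-W_{ij}^0$ does not involve $y_i$ and $E[\Psi_i^0\mid v_i]=0$.

Following Hoeffding [12], write $U_B$ as an average, over permutations, of means of $\lfloor N_B/2\rfloor$ independent copies of its kernel. Since $N_B/\lfloor N_B/2\rfloor\le3$, Jensen's inequality and (A.1) bound the conditional mean of $\exp(\pm N_BU_B)$ by $\exp(CN_BE[\Delta^2\mid B])$. Multiply over the cells, and average over the memberships using (A.1) once more. This gives
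$$E\exp\Big(\pm\sum_BN_BU_B\Big)\le\exp(CnE_v\Delta^2).$$
By (A.1), the same bound holds for $E\exp(\sum_i\Delta_i^2)$.

Step 1 has at most $n^{CJ_1}\le\exp(Cnr_n^2)$ possible outputs. So, with probability at least $1-C/n$, all of them satisfy
$$\Big|\frac1n\sum_i(W_i-W_i^0)\Psi_i^0\Big|+\frac1n\sum_i\Delta_i^2\le C(E_v\Delta^2+r_n^2).$$
For the actual output, Lemma A.2 bounds the right side by $C(r_n^2+\delta)$. With (A.6), we obtain
$$\Big|\widehat Z-\frac1n\sum_iW_i^0\Psi_i^0\Big|\le C(r_n^2+\delta).$$
Also $\sum_i|W_i-W_i^0|\le C\sum_i\Delta_i$. By (A.5) and the Cauchy–Schwarz inequality,
$$|\widehat\Gamma-\widehat\Gamma^0|+|\widehat\Sigma-\widehat\Sigma^0|\le C(r_n^2+\delta)^{1/2}.$$

*Replacing $W_i^0$ by its mean.* Condition again on the memberships, and consider a cell with $N_B\ge2$. Given record $i$, the matrix $W_i^0$ is an average of $N_B-1$ independent bounded matrices with mean $\overline W(v_i)$. Furthermore, $(W_{ij}^0-\overline W(v_i))\Psi_i^0$ has mean zero given either one of the records $i,j$. Terms belonging to different unordered pairs are therefore uncorrelated.

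A cell with one record contributes a bounded term to each of the following sums, and its contribution to the second is centred. Thus every cell contributes at most $C$ to each expectation:
$$E\sum_i|W_i^0-\overline W(v_i)|^2\le CJ_2,\qquad E\Big|\sum_i(W_i^0-\overline W(v_i))\Psi_i^0\Big|^2\le CJ_2 .$$
Since $J_2=o(n)$ and $r_n^2=o(n^{-1/2})$, the second bound gives the claim for $\widehat Z$. The first bound and Chebyshev's inequality give $\widehat\Gamma^0-\Gamma_n=o_P(1)$ and $\widehat\Sigma^0-\Sigma_n=o_P(1)$. $\blacksquare$

**Lemma A.4.** *For any admissible $\Psi$, conclusions (a) and (b) of Theorem 4.1 hold uniformly over the models satisfying C1–C3 for which $|\Gamma_n^{-1}|$ is at most a fixed constant. In (b), $\widehat V$ may be replaced by $V_n=\Gamma_n^{-1}\Sigma_n\Gamma_n^{-\top}$.*

**Proof.** The vectors $\overline W(v_i)\Psi_i^0$ are i.i.d., centred and bounded. If $\delta$ is below a small constant, Lemma A.3 shows that $\widehat\Gamma^{-1}$ is bounded and that the truncation is inactive, with probability tending to one. This gives (a). For larger $\delta$, (a) follows from $|\widehat\theta-\theta_0|\le3L$.

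The score $S$ is a conditional expectation of the ZIP score of $y^*$, so $E[|S|^2\mid v]\le C$. By (A.4) and the Cauchy–Schwarz inequality, $|h^\top\Gamma_n|^2\le Ch^\top\Sigma_nh$ for every $h$. Hence the eigenvalues of $V_n$ are bounded away from zero and infinity. Lemma A.3 and Lindeberg's theorem now give (b) along every sequence of models and replacements, which is the asserted uniformity. $\blacksquare$

### A.3. Proof of Theorem 4.1

For (a) and (b), it remains to bound $\Gamma_n^{-1}$ for the choice (4). Let $G_v$ be the generating function of $Q_v$. By (A.4) and the identity $\partial_\eta F_\eta(\zeta)=\sigma(a)\mathbf d$,
$$M(v)=\sigma(a)\,\omega\,\operatorname{Re}\big\{\overline{\mathbf d}\,\mathbf d^\top G_v(\zeta)\big\},$$
with everything evaluated at $\eta_0(v)$. For $\mathbf b\in\mathbb R^2$ we have $|\mathbf d^\top\mathbf b|^2=(b_1-ab_2)^2+\pi^2b_2^2$. So (3) gives, for every outlier law,
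$$\mathbf b^\top M\mathbf b=\sigma(a)\,\omega\,|\mathbf d^\top\mathbf b|^2\operatorname{Re}G_v(\zeta)\ge c\,\omega\,|\mathbf b|^2 . \tag{A.7}$$

Fix a unit vector $h$, and put $q_B=\min_{\tau\in\mathbb R} E[\omega|Xh-\tau\mathbf e|^2\mid B]$. Then
$$q_B\le CE[\omega\mid B]\le C\alpha_B,\qquad \sum_BP(t\in B)\,q_B\ge h^\top\Omega h .$$
If $\alpha_B>0$, take $\tau=E[\mathbf e^\top MXh\mid B]/\alpha_B$. Expanding both sides verifies the equality in
$$E[h^\top\overline WMXh\mid B]=\alpha_B\,E\big[(Xh-\tau\mathbf e)^\top M(Xh-\tau\mathbf e)\mid B\big]\ge cq_B^2 ,$$
and the inequality follows from (A.7). If $\alpha_B=0$, then $\omega$ and $M$ vanish almost surely on $B$, and both ends of the display are zero.

By Jensen's inequality, $h^\top\Gamma_nh\ge c(h^\top\Omega h)^2\ge cc_0^2$. So $\Gamma_n^{-1}$ is uniformly bounded, and Lemma A.4 gives (a) and (b).

For (c), note that $(1-|\zeta|^2)_+$ is Lipschitz on $\mathcal K$ and vanishes outside $\mathcal R$. Hence $\omega\le C\varrho^2$, and therefore
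$$\omega(\eta_0)|\widehat\eta-\eta_0|^2\le C\Delta(\widehat\eta,\eta_0)^2 .$$
Also $|\widehat m-m_0|\le|\widehat\eta-\eta_0|+C(|\widehat\theta-\theta_0|+1/n)$. Now apply Lemma A.2 and (a). $\blacksquare$

### A.4. Proof of Theorem 4.2

*The kernel of $\mathcal I$.* The matrix $\mathbf I(v)$ is uniformly bounded, and it is zero when $\eta_0(v)\notin\mathcal R$. The coordinates of (4) belong to $\mathcal Z(v)$, so $M=E[\Psi^0S^{*\top}\mid v]$. By (A.7), $M$ is nonsingular when $\eta_0(v)\in\mathcal R$, and hence $\mathbf I(v)$ is positive definite there.

Put $\alpha(t)=E[\mathbf e^\top\mathbf I\mathbf e\mid t]$ and $b(t)=E[X^\top\mathbf I\mathbf e\mid t]$. Then $\mathbf I=0$ almost surely on $\{\alpha(t)=0\}$. The infimum in (6) is attained at $g=1\{\alpha>0\}\,b^\top h/\alpha$, and
$$\mathcal I=E\big[1\{\alpha>0\}\,(X^\top\mathbf IX-bb^\top/\alpha)\big]. \tag{A.8}$$
Thus $h^\top\mathcal Ih=0$ exactly when $Xh=g(t)\mathbf e$ almost surely on $\{\eta_0\in\mathcal R\}$ for some $g$. This also describes the kernel of $\Omega$.

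*Proof of (a).* We use two standard facts from [19].

- (Lemma 25.34.) If a path of laws is differentiable in quadratic mean, so is its image under a measurable map. The new score is the conditional expectation of the old one.
- (Theorem 8.11.) Suppose that a one-parameter i.i.d. model is differentiable in quadratic mean at $0$, with information $\iota>0$. Then the lower limit of the minimax risk for the parameter, at scale $\sqrt n$ and over any neighbourhood of $0$, is at least $E\,\ell(\iota^{-1/2}|N|)$.

The second bound also holds when the information is smaller than $\iota$, including zero. To see this, append to each record an independent normal variable that supplies the missing information.

For $0<\rho<\min(r/2,1)$, let $Q_v^\rho=(1-\rho)Q_v+\rho Q^\sharp$. A superscript $\rho$ will refer to this outlier law. Fix $h$ with $\mathbf w^\top h=1$, a polynomial $g$, and a bounded function $A(v,o)$ with $\sum_oA(v,o)Q_v^\rho(o)=0$. Consider the path
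$$\theta_0+\tau h,\qquad m_0-\tau g,\qquad Q_v^\rho(o)\big(1+\tau A(v,o)\big).$$
It lies in $\mathcal U_r$ for small $|\tau|$, because $\theta_0$ and $m_0$ are interior and $Q_v^\rho(0)\ge1-\varepsilon+\rho\varepsilon/2$. Along it, estimating $\mathbf w^\top\theta$ is the same as estimating $\tau$. The law of $(v,y^*,o)$ is differentiable in quadratic mean, so the observed record has score
$$(Xh-g\mathbf e)^\top S^\rho+E[A\mid v,y]. \tag{A.9}$$

We minimize the second moment of (A.9) over $A$. Work in the Hilbert space of square-integrable functions $\psi(v,y)$ with $E[\psi\mid v]=0$. Such a $\psi$ is orthogonal to every $E[A\mid v,y]$ if and only if $E[\psi\mid v,o]=0$. Since $Q_v^\rho$ has full support, this says that, for almost every $v$,
$$\sum_y\psi(v,y+o)f_{\eta_0(v)}(y)=0\qquad\text{for all }o\in\mathbb N_0 .$$
The conditional probability of the value $y$ is at least $f_{\eta_0(v)}(0)\rho Q^\sharp(y)\ge c\rho(1+y)^{-2}$. Square integrability therefore forces $\psi(v,\cdot)$ to grow at most linearly.

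By Lemma 2.1 and the absence of zeros on the circle, the orthogonal complement consists exactly of the $\psi$ with $\psi(v,\cdot)\in\mathcal Z(v)$ almost surely. The projection of $(Xh-g\mathbf e)^\top S^\rho$ on this complement is $(Xh-g\mathbf e)^\top S^{*\rho}$. So the infimum over $A$ of the information along the path is
$$E\big[(Xh-g\mathbf e)^\top\mathbf I^\rho(v)(Xh-g\mathbf e)\big]. \tag{A.10}$$

Fix a basis of $\mathcal Z(v)$. Its Gram matrix and its inner products with $S^\rho$ are affine in $\rho$. The Gram matrix is nonsingular at $\rho=0$, because $y$ has full support. Hence $\mathbf I^\rho(v)\to\mathbf I(v)$ as $\rho\to0$. These matrices are bounded by the ZIP information, so dominated convergence applies to (A.10).

The infimum in (6) is unchanged if $g$ is restricted to polynomials. Indeed, we can first truncate $g$ and then approximate it in $L^2$, using the boundedness of $\mathbf I$. Thus, for every $\iota>1/V(\mathbf w)$, some path in $\mathcal U_r$ has information at most $\iota$. Letting $\iota$ decrease to $1/V(\mathbf w)$ proves (a).

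*Proof of (b).* The formula for $V(\mathbf w)$ follows from the Cauchy–Schwarz inequality. Write
$$S^*(v,y)=\sum_{j\ge0}\operatorname{Re}\big\{\mathbf c_j(v)\,\varphi_y(\zeta_j(\eta_0(v)))\big\},$$
with measurable $\mathbf c_j(v)\in\mathbb C^2$ that vanish when $|\zeta_j(\eta_0(v))|\ge1$. Only boundedly many indices $j$ occur. For an integer $k\ge1$, define
$$1_k(v)=1\{\max_j|\mathbf c_j(v)|\le k\},\qquad \alpha_k(t)=E[1_k\mathbf e^\top\mathbf I\mathbf e\mid t],$$
$$b_k(t)=E[1_kX^\top\mathbf I\mathbf e\mid t],\qquad \chi_k(t)=1\{\alpha_k(t)\ge1/k\}.$$
Run Step 2 with the admissible function
$$\Psi(v,y;\eta)=\chi_k\,\alpha_k^{-1/2}\,1_k\sum_j\operatorname{Re}\{\mathbf c_j(v)\varphi_y(\zeta_j(\eta))\},$$
understood to be zero where $\chi_k=0$.

At the centre of $\mathcal U_r$, (A.4) gives $M=\chi_k\alpha_k^{-1/2}1_k\mathbf I$. Cell averages of a bounded function of $t$ converge to that function in $L^2$ as the cells shrink. This is immediate for continuous functions, and it extends to the rest by density. Consequently,
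$$\overline W\to\chi_k\alpha_k^{1/2}\big(X^\top-b_k\mathbf e^\top/\alpha_k\big)\quad\text{in }L^2 .$$
Both $\Gamma_n$ and $\Sigma_n$ therefore converge to
$$\mathcal I_k=E\big[\chi_k\,(1_kX^\top\mathbf IX-b_kb_k^\top/\alpha_k)\big].$$
The Cauchy–Schwarz inequality gives $|b_k|^2\le C\alpha_k$. So $\mathcal I_k\to\mathcal I$ by (A.8) and dominated convergence, and $\mathcal I_k$ is nonsingular for large $k$.

Within $\mathcal U_r$, the index changes by at most $Cr$, and so does the conditional law of $y$ in total variation. For fixed $k$, the matrices $\Gamma_n$ and $\Sigma_n$ thus change by $O(r)$, uniformly in $n$. Lemma A.4 then applies uniformly on $\mathcal U_r$ for small $r$, and gives
$$\lim_{r\downarrow0}\limsup_{n\to\infty}\mathrm{Risk}_n(r)\le E\,\ell\big((\mathbf w^\top\mathcal I_k^{-1}\mathbf w)^{1/2}|N|\big).$$
Letting $k\to\infty$ and using (a) completes the proof. $\blacksquare$
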